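\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathcal E}
\newcommand{\jj}{\mathsf j}
\newcommand{\yy}{\mathsf y}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

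\title[The cost of point-source control]{The Cost of Controlling Acoustic Waves by Point Sources: Limits of Placement and Exact Long-Time Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the optimal coercivity constant $c_T$ of the terminal energy for
\[
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{j=1}^Mq_j(t)\,\delta_{z_j}
\quad\text{in }(0,\infty)\times\R^3,
\]
with zero initial data, $M\ge2$ distinct fixed sources and amplitudes in $H^1_0(0,T)$. The worst-case cost of a reachable state is proportional to $c_T^{-1/2}$. Put $c=\sqrt{k/\rho}$, $p_M=\lceil\sqrt M\,\rceil-1$ and $\tau=cT/R$. We prove the following results:
\begin{enumerate}
\item The best value of $c_T$ over all arrays on a sphere of radius $R$ is $(1+\tau/2)^{-2p_M}$, up to factors polynomial in $M$ and independent of $\tau$.
\item Over all arrays in a ball of radius $R$, the best value of $\log(1/c_T)$ has the order of $\sqrt M\log(1+\tau^{3/2})$, once the latter exceeds an absolute constant. At fixed $\tau$, no placement avoids a cost exponential in $\sqrt M$.
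\item For every fixed array, $T^{2p}c_T$ has a positive finite limit as $T\to\infty$. We identify the limit and the integer $p$, which is an interpolation degree for polynomials whose iterated Laplacians vanish at the sources.
\item The possible exponents are exactly $p_M,\ldots,M-1$, and $p_M$ is generic. The $n\times n\times n$ grid has $p\asymp n^{3/2}$, although moment cancellation accounts for at most $3(n-1)$.
\end{enumerate}
Parts (iii) and (iv) give the classification of long-time rates left open by Ammari and Sini.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

\subsection{The cost problem}
An \emph{array} is a set $Z=\{z_1,\ldots,z_M\}$ of distinct points of $\R^3$. For constants $k,\rho>0$ and amplitudes $q\in H^1_0(0,T)^M$, let $w$ solve
\begin{equation}\label{eq:main}
k^{-1}\partial_t^2w-\rho^{-1}\Delta w=\sum_{j=1}^Mq_j(t)\delta_{z_j},
\qquad w(0)=\partial_tw(0)=0.
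\end{equation}
Write $S_Tq=(w(T),\partial_tw(T))$ and
$\E(u_0,u_1)=\frac12\int(\rho^{-1}|\nabla u_0|^2+k^{-1}|u_1|^2)\dd x$.
With $c=\sqrt{k/\rho}$ and $\kappa_0=\rho^2c/(4\pi k)$, put
\begin{equation}\label{eq:cT}
c_T(Z)=\inf_{q\ne0}\frac{\E(S_Tq)}{\kappa_0\sum_j\norm{q_j'}_{L^2}^2}.
\end{equation}
Ammari and Sini~\cite{AS} proved that $0<c_T\le1$. Each reachable state thus has a unique control, and $(\kappa_0c_T)^{-1/2}$ is the largest control norm needed for a reachable state of unit energy. Their general estimate is
\begin{equation}\label{eq:AS-bound}
c_T\ge\frac12\inf_{|\omega|\ge\pi/(2T)}\lambda_{\min}G(\omega),
\qquad G_{ij}(\omega)=\sinc(\omega|z_i-z_j|/c),
\end{equation}
where $\sinc x=\sin x/x$. We ask how large $c_T$ can be made by placing the sources, and how it decays in $T$ once they are placed.

\subsection{Motivations}
In sound reproduction, loudspeakers are added to an array in order to reach more fields. When the array is confined, the added sources also create combinations of signals that radiate almost nothing. An upper bound for $c_T$ that holds for all arrays measures the part of this loss that no design can remove. A matching construction shows how much is recovered by a longer emission, or by using a volume instead of a surface.

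\subsection{Related results and the contribution of this paper}
\paragraph{\it Point-source control.}
The order of $c_T$ as $T\to\infty$ is found in~\cite[Section~7]{AS} for regular simplices, where it is $T^{-2}$, and for an equally spaced collinear triple, where it is $T^{-4}$. For other arrays, the moment-cancellation criterion~\cite[Proposition~7.6]{AS} gives $c_T=O(T^{-2\mu(Z)})$, where $\mu(Z)$ is the least degree in which polynomials interpolate arbitrary data on $Z$. That paper leaves the optimal exponent open, and it mentions the placement question without treating it. The subsequent papers~\cite{AS1,AS2} obtain sharp costs on the line and on a tree, where the losses come from small divisors and spectral gaps.
\bigskip

\paragraph{\it Kernel matrices in the flat limit.}
The limit $\omega\to0$ of $G(\omega)$ is a flat limit in the sense of kernel interpolation. For smooth kernels, Barthelm\'e and Usevich~\cite{BU} and, for arbitrary nodes, Diab and Batenkov~\cite{DB} obtain the order $\omega^{2\mu(Z)}$ for the least eigenvalue under a nondegeneracy condition. The sinc kernel solves the Helmholtz equation, a feature of Bessel kernels studied by Fornberg, Larsson and Wright~\cite{FLW}. We shall see that its exponent exceeds $\mu(Z)$ for generic large arrays.
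\bigskip

\paragraph{\it Multipoles at a fixed frequency.}
It is classical that a confined source radiates high multipoles weakly; see Chu~\cite{Chu} and Griesmaier and Sylvester~\cite{GS}. The rule that $(p+1)^2$ loudspeakers serve the spherical harmonics of degree at most $p$ is also standard~\cite{WA}. These facts explain the scale $\sqrt M$ below. They do not determine $c_T$: a signal of finite duration occupies all frequencies, and its spatial pattern may vary with the frequency.
\bigskip

\noindent{\it Main contributions.}
We determine the best value of $c_T$ on a sphere up to polynomial factors in $M$, and the order of its logarithm in a ball, uniformly in $M$ and $T$. These rates are out of reach of~\eqref{eq:AS-bound}; see Remark~\ref{rem:AS}. We also find the exponent and the leading coefficient of $c_T$ for every fixed array. The constructions use the extremal point systems described by Sloan and Womersley~\cite{SW}, and an argument on spherical designs due to Delsarte, Goethals and Seidel~\cite{DGS}.

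\subsection{Main theorems}
Throughout, $C\ge1$ denotes an absolute constant that may change from line to line. Put
\[
p_M=\lceil\sqrt M\,\rceil-1,\qquad\text{so that}\qquad p_M^2<M\le(p_M+1)^2.
\]
Let $\mathfrak s_M(\tau)$ and $\mathfrak b_M(\tau)$ be the suprema of $c_T(Z)$ over the arrays of $M$ points in $\{|x|=R\}$ and in $\{|x|\le R\}$, respectively. By scaling, they depend only on $M$ and $\tau=cT/R$.

\begin{theorem}[Limits of placement]\label{thm:placement}
Let $M\ge2$ and $\tau>0$.
\begin{enumerate}
\item On the sphere,
\begin{equation}\label{eq:sphere}
C^{-1}M^{-9}\Bigl(1+\frac\tau2\Bigr)^{-2p_M}
\le\mathfrak s_M(\tau)\le
CM^5\Bigl(1+\frac\tau2\Bigr)^{-2p_M}.
\end{equation}
A single array satisfies the lower bound for all $T$.
\item In the ball, with $X=\sqrt M\log(1+\tau^{3/2})$,
\begin{equation}\label{eq:ball}
C^{-1}X-1\le-\log\mathfrak b_M(\tau)\le CX.
\end{equation}
\item If $\tau\ge3$, then
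\begin{equation}\label{eq:ball-long}
\Bigl(\frac1{C\tau}\Bigr)^{2p_M}\le\mathfrak b_M(\tau)
\le\Bigl(\frac{C\log^2\tau}{\tau}\Bigr)^{2p_M}.
\end{equation}
\end{enumerate}
\end{theorem}

For the second theorem, let $\Pi_n$ be the real polynomials on $\R^3$ of degree at most $n$, let $\mathcal H_n$ be the harmonic ones, and set
\[
\mathcal L_n(Z)=\{u\in\Pi_n:\ \Delta^ru(z_j)=0\text{ for all }r\ge1\text{ and all }j\}.
\]
These constraints are analogous to those of Lidstone interpolation on an interval. A space \emph{interpolates} on $Z$ if its restriction to $Z$ is all of $\R^M$. Let $\mu(Z)$, $p(Z)$ and $h(Z)$ be the least $n$ for which $\Pi_n$, $\mathcal L_n(Z)$ and $\mathcal H_n$, respectively, interpolate. For $M\ge2$,
\begin{equation}\label{eq:degrees}
1\le\mu(Z)\le p(Z)\le h(Z)\le M-1.
\end{equation}
For the last inequality, project $Z$ orthogonally and injectively onto a plane identified with $\C$, and take real parts of Lagrange polynomials.

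Let $\sigma$ be the uniform probability measure on $\Sph$, and let $p=p(Z)$. For $u\in\Pi_p$ put
\[
[u]=\max\bigl\{A(\partial)u:\ A\in\Pi_p\text{ homogeneous of degree }p,\ \norm A_{L^2(\sigma)}\le1\bigr\}.
\]
Let $\gamma(Z)$ be the least $\gamma\ge0$ for which some unit vector $v\in\R^M$ satisfies
\begin{equation}\label{eq:gamma}
\Bigl|\sum_jv_ju(z_j)\Bigr|^2\le\gamma\,[u]^2
\qquad\text{for all }u\in\mathcal L_p(Z).
\end{equation}
Both $p(Z)$ and $\gamma(Z)$ are given by finite-dimensional linear algebra. Finally, set
\[
\Lambda_p=\inf\Bigl\{\norm{F^{(p)}}_{L^2}^2:\ F\in H^p_0(0,1),\ \int_0^1F=0,\ \norm F_{L^2}=1\Bigr\}>0.
\]

\begin{theorem}[The long-time law]\label{thm:law}
Let $Z$ be a fixed array of $M\ge2$ points.
\begin{enumerate}
\item With $p=p(Z)$, one has $0<\gamma(Z)<\infty$ and
\begin{equation}\label{eq:law}
\lim_{T\to\infty}(cT)^{2p}c_T(Z)=\gamma(Z)\Lambda_p.
\end{equation}
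\item The values of $p(Z)$ on arrays of $M$ points are exactly $p_M,\ldots,M-1$. The value is $p_M$ outside a proper algebraic subset of $(\R^3)^M$. It is $M-1$ if and only if $Z$ is collinear.
\item For $Z=\{0,\ldots,n-1\}^3$ with $n\ge2$,
\[
\mu(Z)\le3(n-1),\qquad n^{3/2}-1\le p(Z)\le Cn^{3/2}.
\]
There is also an array with $p(Z)<h(Z)$.
\item If $Z\subset\{|x|\le R\}$ and $p=p_M$, then
\begin{equation}\label{eq:coefficient}
\lim_{T\to\infty}\tau^{2p}c_T(Z)\le
\frac{M(2p+1)\Lambda_p}{(M-p^2)\,((2p+1)!!)^2}.
\end{equation}
Equality holds for an antipodal pair, an equilateral triangle on a great circle, and the regular tetrahedron, octahedron and icosahedron, all on $\{|x|=R\}$.
\end{enumerate}
\end{theorem}

By (iii), neither polynomial nor harmonic moment cancellation gives the exponent in general. Already for ten generic sources, $\mu(Z)=2$ while $c_T\asymp T^{-6}$.

Section~\ref{sec:setting} collects the tools. Theorem~\ref{thm:placement} is proved in Sections~\ref{sec:sphere} and~\ref{sec:ball}. Section~\ref{sec:law} establishes~\eqref{eq:law}, and Section~\ref{sec:geometry} proves the rest of Theorem~\ref{thm:law}.

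\section{The energy form and spherical Bessel functions}\label{sec:setting}

\subsection{Conventions and known identities}
The constant $c_T$ depends only on the ratios $|z_i-z_j|/(cT)$~\cite[Proposition~7.1]{AS}. We therefore take $c=R=1$, so that $\tau=T$. Functions of time are extended by zero, $\widehat f(\omega)=\int f(t)e^{-i\omega t}\dd t$, and unmarked norms are $L^2$ norms.

By~\cite[Theorem~3.2 and Corollary~3.3]{AS}, $\E(S_Tq)=\kappa_0Q(q')$, where
\begin{gather}
Q(f)=\int_{\Sph}\int_\R\Bigl|\sum_jf_j(s+\theta\cdot z_j)\Bigr|^2\dd s\dd\sigma(\theta)
=\frac1{2\pi}\int_\R\bigl\langle G\widehat f,\widehat f\,\bigr\rangle\dd\omega,\label{eq:Q}\\
\ip{G(\omega)v}{v}=\int_{\Sph}\Bigl|\sum_jv_je^{i\omega\theta\cdot z_j}\Bigr|^2\dd\sigma(\theta).\label{eq:Gram}
\end{gather}
Hence $c_T$ is the infimum of $Q(f)/\norm f^2$ over nonzero $f\in L^2(0,T)^M$ with $\int f=0$. We may allow complex $f$, and we may replace $(0,T)$ by $(-T/2,T/2)$. Removing sources cannot decrease $c_T$.

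We need two more facts from~\cite[Lemma~3.4 and the proof of Theorem~4.1]{AS}. First, for $\omega\ne0$ the matrix $G(\omega)$ is positive definite, and
\begin{equation}\label{eq:high}
\Bigl(1-\frac{M-1}{|\omega|d_{\min}}\Bigr)I\le G(\omega)\le MI,
\qquad d_{\min}=\min_{i\ne j}|z_i-z_j|.
\end{equation}
Second, two sources at distance at least $T$ contribute no cross term to the energy. If $Z$ is a union of clusters $Z_i$ at mutual distances at least $T$, it follows that
\begin{equation}\label{eq:clusters}
c_T(Z)=\min_ic_T(Z_i).
\end{equation}

Let $\jj_\ell,\yy_\ell$ be the spherical Bessel functions and $P_\ell$ the Legendre polynomials. Let $Y_{\ell m}$ be real spherical harmonics, orthonormal for $\sigma$, so that $\sum_mY_{\ell m}(\theta)Y_{\ell m}(\theta')=(2\ell+1)P_\ell(\theta\cdot\theta')$. Write $z_j=|z_j|\theta_j$ with $\theta_j\in\Sph$. The plane-wave expansion~\cite[Chapter~2]{CK} turns~\eqref{eq:Gram} into
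\begin{equation}\label{eq:modes}
\ip{G(\omega)v}{v}=\sum_{\ell,m}\Bigl|\sum_jv_j\,\jj_\ell(\omega|z_j|)Y_{\ell m}(\theta_j)\Bigr|^2.
\end{equation}

\subsection{Uniform Bessel estimates}
Put
\[
K_\ell(x)=\sum_{n\ge\ell}(2n+1)\jj_n(x)^2,
\qquad H_\ell(x)=|x|\bigl(\jj_\ell(x)^2+\yy_\ell(x)^2\bigr)^{1/2},
\qquad\nu=\ell+\tfrac12.
\]
We use the following classical facts~\cite{Watson}. One has $K_\ell\le K_0=1$, and $H_\ell$ is nonincreasing on $(0,\infty)$. The function $\jj_\ell$ is positive on $(0,\nu]$, and $(x^{-\ell}\jj_\ell)'=-x^{-\ell}\jj_{\ell+1}$. The quantity $\nu^{1/3}J_\nu(\nu)$ has a positive limit. In particular,
\begin{equation}\label{eq:classical}
x^{-\ell}\jj_\ell(x)\text{ decreases on }(0,\nu],
\qquad\jj_\ell(\nu)\ge\frac1{C\nu}.
\end{equation}

\begin{lemma}\label{lem:bessel}
For every $\ell\ge0$ the following hold.
\begin{enumerate}
\item $K_\ell(x)\le C\nu^2\jj_\ell(x)^2$ for $0<x\le\nu$.
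\item $K_\ell(x)H_\ell(x)^2\le C\nu^2$ and $|x\jj_\ell(x)|\le\min\{x,C\nu\}$ for $x>0$.
\item For $\Omega\ge\ell+1$ and $\delta>0$, the set $\{x\in[\nu,\Omega]:|x\jj_\ell(x)|<\delta\}$ has measure at most $C\nu\Omega\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $n\ge\ell$, the ratios $r_n=\jj_{n+1}(x)/\jj_n(x)$ are positive, tend to zero, and satisfy $r_n^{-1}+r_{n+1}=(2n+3)/x$. If $r_{n+1}\le1$, then
\[
r_n\le\frac{x}{2n+3-x}\le\frac{\nu}{n+1}\le1.
\]
By downward induction this bound holds for all $n\ge\ell$. In particular $r_n\le1/2$ for $n\ge2\ell$, and summation gives (i).

(ii) Consider the operator on $L^2(\sigma)$ with kernel $e^{ix|\theta-\theta'|}/|\theta-\theta'|$. By the addition theorem~\cite[Chapter~2]{CK}, its eigenvalues are $ix\jj_\ell(x)(\jj_\ell(x)+i\yy_\ell(x))$. By Schur's test, its norm is at most $\int|\theta-\theta'|^{-1}\dd\sigma(\theta')=1$. Thus $|\jj_\ell|H_\ell\le1$. For $x\le\nu$, the first assertion now follows from (i). For $x\ge\nu$, it follows from
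\[
H_\ell(x)\le H_\ell(\nu)\le1/\jj_\ell(\nu)\le C\nu.
\]
This inequality and $|\jj_\ell|\le1$ also give the second assertion.

(iii) The function $y=x\jj_\ell(x)$ solves $y''+Vy=0$ with $V=1-\ell(\ell+1)/x^2$. Since $V'\ge0$, the quantity $y'^2+Vy^2$ is nondecreasing. As $V\le1$ and $V(\nu)=1/(4\nu^2)$, we obtain
\[
y'^2+y^2\ge\eta^2\quad\text{on }[\nu,\infty),
\qquad\eta=\tfrac12\jj_\ell(\nu)\ge\frac1{C\nu}.
\]
The claim is trivial if $\delta\ge\eta/2$. Otherwise $|y'|\ge\eta/2$ on the set in question, so each component has length at most $4\delta/\eta$. All but at most two components contain a zero of $y$. By Sturm comparison the zeros are at least $\pi$ apart, so there are at most $4\Omega$ components.
\end{proof}

\section{Sources on a sphere}\label{sec:sphere}

In this section $M\ge2$, $p=p_M$ and $a=1+T/2$, and signals are supported in $[-T/2,T/2]$. Theorem~\ref{thm:placement}(i) is the combination of Propositions~\ref{prop:sphere-upper} and~\ref{prop:sphere-lower}.

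\subsection{An almost silent control}
\begin{proposition}[The spherical obstruction]\label{prop:sphere-upper}
Every array of $M$ points on $\Sph$ satisfies $c_T\le CM^5a^{-2p}$.
\end{proposition}

\begin{proof}
Since $c_T\le1$, we may assume $a^{2p}\ge8$.

\emph{Step 1: the spatial pattern.}
As $M>p^2$, there is a unit vector $v$ with $\sum_jv_jY_{\ell m}(z_j)=0$ for all $\ell<p$ and all $m$. By~\eqref{eq:modes} and Cauchy--Schwarz,
\begin{equation}\label{eq:pattern}
\ip{G(\omega)v}{v}\le MK_p(\omega)\qquad(\omega\in\R).
\end{equation}

\emph{Step 2: the time signal.}
Put $\varepsilon=(a-1)/(2p)$ and $r=a-\varepsilon$. Then $r>1$ and $r^{2p}\ge a^{2p}/4\ge2$. Consider the cross product
\[
U(\omega)=r\omega\bigl(\yy_p(r\omega)\jj_p(\omega)-\jj_p(r\omega)\yy_p(\omega)\bigr).
\]
It is the value at $x=r$ of the solution of
\[
u''=\bigl(p(p+1)x^{-2}-\omega^2\bigr)u,\qquad u(1)=0,\quad u'(1)=1.
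\]
Hence $U$ is even and entire. For complex $|\omega|\ge1$, Gronwall's inequality bounds $|\omega u|+|u'|$ by $\exp((|\omega|+p(p+1))(x-1))$. So $U$ has exponential type at most $r-1$. Moreover,
\[
U(0)=\frac{r^{p+1}-r^{-p}}{2p+1}\ge\frac{r^{p+1}}{6p}.
\]
For real $\omega\ne0$ we have $H_p(r\omega)\le H_p(\omega)$, and Lemma~\ref{lem:bessel}(ii) gives
\begin{equation}\label{eq:U}
|U(\omega)|\le2H_p(\omega)\min\{r,Cp/|\omega|\},
\qquad\int_\R K_p|U|^2\dd\omega\le Cp^3r.
\end{equation}
In particular $U\in L^2(\R)$. By the Paley--Wiener theorem, $U=\widehat\psi$ with $\psi$ supported in $[1-r,r-1]$. Since $U(0)^2\le2r\norm\psi^2$, we get $\norm\psi^2\ge r^{2p+1}/(72p^2)$.

\emph{Step 3: the mean.}
The function $\phi=\psi(\cdot+\varepsilon)-\psi(\cdot-\varepsilon)$ has mean zero and support in $[-T/2,T/2]$, and $|\widehat\phi|\le2|U|$. A telescoping sum of $2p$ translates of $\phi$ equals $\psi-\psi(\cdot-T)$. These two terms have disjoint supports, so $\norm\psi\le2p\norm\phi$. Testing with $f=\phi v$ and using~\eqref{eq:pattern} and~\eqref{eq:U}, we find
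\[
c_T\le\frac{CMp^3r}{\norm\phi^2}\le CMp^7r^{-2p}\le CM^5a^{-2p}.\qedhere
\]
\end{proof}

\subsection{An array with the same rate}
The next lemma shows that the growth factor $a^{2p}$ found above is essentially the largest possible.

\begin{lemma}[Division by a Bessel function]\label{lem:division}
For $\phi\in L^2(-T/2,T/2)$, $\ell\ge0$ and $\nu=\ell+1/2$,
\[
\int_{-\nu}^{\nu}|\widehat\phi|^2\dd\omega
\le C\nu^3a^{2\ell}\int_\R\jj_\ell^2\,|\widehat\phi|^2\dd\omega.
\]
\end{lemma}

\begin{proof}
Recall that $\jj_n$ is the Fourier transform of $\frac12i^nP_n\mathbf1_{[-1,1]}$. Thus $g=\jj_\ell\widehat\phi$ is the transform of a function in $L^2(-a,a)$. That function is orthogonal to the polynomials of degree less than $\ell$, because $g$ vanishes to order $\ell$ at zero. Its Legendre expansion gives
\[
g(\omega)=\sum_{n\ge\ell}g_n\sqrt{(2n+1)a/\pi}\;\jj_n(a\omega),
\qquad\sum_n|g_n|^2=\norm g^2.
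\]
For $0<|\omega|\le\nu/a$, Cauchy--Schwarz, Lemma~\ref{lem:bessel}(i) and~\eqref{eq:classical} yield
\[
|g(\omega)|^2\le aK_\ell(a\omega)\norm g^2
\le C\nu^2a^{2\ell+1}\jj_\ell(\omega)^2\norm g^2.
\]
Divide by $\jj_\ell(\omega)^2$ and integrate over this interval, whose length is $2\nu/a$. On the remaining set $\nu/a\le|\omega|\le\nu$, use $|\jj_\ell(\omega)|\ge a^{-\ell}/(C\nu)$, which follows from~\eqref{eq:classical}.
\end{proof}

A \emph{Fekete system} of degree $p$ consists of $(p+1)^2$ points $x_i\in\Sph$ that maximize the modulus of the determinant of $(Y_{\ell m}(x_i))_{\ell\le p}$.

\begin{proposition}[Fekete arrays]\label{prop:sphere-lower}
Any $M$ points of a Fekete system of degree $p$ form an array with $c_T\ge C^{-1}M^{-9}a^{-2p}$ for all $T>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: interpolation and separation.}
By Cramer's rule and maximality, the Lagrange polynomials of the system satisfy $|L_j|\le1$ on $\Sph$. Bernstein's inequality on great circles shows that the points are at geodesic distance at least $1/p$, so $d_{\min}\ge1/(2p)$. By~\eqref{eq:high}, $G(\omega)\ge I/2$ for $|\omega|\ge\Omega:=4Mp$.

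Let $f\in L^2(-T/2,T/2)^M$ and $\phi_{\ell m}=\sum_jY_{\ell m}(z_j)f_j$. Expand $L_j$ in spherical harmonics in the identity $f_j=\sum_iL_j(z_i)f_i$. Since $\norm{L_j}_{L^2(\sigma)}\le1$, this gives the first of the relations
\begin{equation}\label{eq:fekete}
|\widehat f|^2\le M\sum_{\ell\le p}\sum_m|\widehat\phi_{\ell m}|^2,
\qquad
\sum_{\ell,m}\int_\R\jj_\ell^2|\widehat\phi_{\ell m}|^2\dd\omega=2\pi Q(f).
\end{equation}
The second follows from~\eqref{eq:modes}.

\emph{Step 2: the zeros of the Bessel functions.}
Let $E$ be the set of $\omega$ such that $\ell+1/2\le|\omega|\le\Omega$ and $|\omega\jj_\ell(\omega)|<\delta$ for some $\ell\le p$. By Lemma~\ref{lem:bessel}(iii), the choice $\delta=1/(Cp^2\Omega a)$ ensures $|E|\le1/a$. Since $|\widehat f|^2\le T\norm f^2$, we have $\int_E|\widehat f|^2\le2\norm f^2$.

\emph{Step 3: summation.}
On $[-\Omega,\Omega]\setminus E$ we apply~\eqref{eq:fekete}. For each mode we use Lemma~\ref{lem:division} where $|\omega|\le\ell+1/2$, and $|\jj_\ell|\ge\delta/\Omega$ elsewhere. Adding the frequencies $|\omega|\ge\Omega$, we obtain
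\[
(2\pi-2)\norm f^2\le\int_{\R\setminus E}|\widehat f|^2\dd\omega
\le2\pi Q(f)\bigl(2+CMp^3a^{2p}+M\Omega^2\delta^{-2}\bigr).
\]
Finally, $M\Omega^2\delta^{-2}\le CM^9a^2$ and $p\ge1$.
\end{proof}

\section{Sources in a ball}\label{sec:ball}

When the radii $|z_j|$ differ, the vectors that cancel the low modes in~\eqref{eq:modes} depend on $\omega$. We therefore count dimensions in space and time together.

\begin{proposition}[An obstruction for all arrays]\label{prop:ball}
Let $Z$ be an array of $M$ points in the closed unit ball, and let $n\ge1$ be an integer with $n^2<M$. Then, for every $T>0$,
\begin{equation}\label{eq:universal}
c_T(Z)\le M\left(\frac{2\pi eM}{(M-n^2)T}\right)^{2n}.
\end{equation}
\end{proposition}

\begin{proof}
Let $x=Mn/(M-n^2)>1$ and $N=\lfloor x\rfloor$, so that $2N>x$. Let $\mathcal T$ be the space of trigonometric polynomials of period $T$, degree at most $N$ and mean zero. It has dimension $2N$ and is invariant under differentiation. The elements whose derivatives of orders $0,\ldots,n-1$ vanish at $0$ form a subspace $\mathcal T_0$ of dimension at least $2N-n$. Restricted to $[0,T]$ and extended by zero, they belong to $H^n(\R)$.

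The linear map
\[
f\longmapsto\sum_{r<n}\sum_j\frac{(\theta\cdot z_j)^r}{r!}f_j^{(r)}(s)
\]
sends $\mathcal T_0^M$ into $(\Pi_{n-1}|_{\Sph})\otimes\mathcal T$, a space of dimension $2Nn^2$. The inequality $2N>x$ is equivalent to $M(2N-n)>2Nn^2$. Hence the kernel contains some $f\ne0$.

For this $f$, the sum $\sum_jf_j(s+\theta\cdot z_j)$ is a sum of Taylor remainders of order $n$. Since $|\theta\cdot z_j|\le1$, Plancherel's theorem bounds the $L^2(\R)$ norm of the $j$th remainder by $\|f_j^{(n)}\|/n!$. Therefore
\[
Q(f)\le\frac M{(n!)^2}\Bigl(\frac{2\pi N}T\Bigr)^{2n}\norm f^2.
\]
Now use $N\le x$ and $n!\ge(n/e)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:placement}\textup{(iii)}]
Write $p=p_M$. The lower bound follows from~\eqref{eq:sphere} and $M\le4^p$. For the upper bound, put $L=\log T>1$ and $n=\lceil(1-1/L)p\rceil$, so that $1\le n\le p$. If $p\le2L$, then $M/(M-n^2)\le M\le9L^2$. If $p>2L$, then $n\le(1-1/(2L))p$, and $M/(M-n^2)\le2L$. In both cases $T^{-2n}\le e^{2p}T^{-2p}$, and~\eqref{eq:universal} gives $c_T\le(CL^2/T)^{2p}$.
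\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:placement}\textup{(ii)}]
\emph{Lower bound.}
By~\eqref{eq:ball-long} there is an absolute $T_0\ge3$ such that
\begin{equation}\label{eq:T0}
-\log\mathfrak b_M(T)\ge p_M\log T\qquad(T\ge T_0).
\end{equation}
This is also true for $M=1$. Since $p_M\ge\sqrt M/2$ for $M\ge2$, the case $T\ge T_0$ follows.

If $T<T_0$, cover the unit ball by at most $(3T_0/T)^3$ balls of radius $T/T_0$. One of them contains $M'\ge M(T/(3T_0))^3$ sources. Remove the other sources, rescale, and apply~\eqref{eq:T0}. This gives
\[
-\log c_T\ge p_{M'}\ge\sqrt{M'}-1\ge C^{-1}X-1.
\]

\emph{Upper bound.}
For $T\ge1/10$ the bound follows from~\eqref{eq:sphere}. For $T<1/10$, take the spheres of radius $T$ centered at the points of $3T\mathbb Z^3$ in $\{|x|\le1/2\}$. There are $J\ge C^{-1}T^{-3}$ of them. They lie in the unit ball, at mutual distances at least $T$. Put at most $M'=\lceil M/J\rceil$ sources on each, arranged as in Proposition~\ref{prop:sphere-lower} whenever there are at least two. If $M'=1$, then $c_T=1$. Otherwise $M'\le2M/J$, and~\eqref{eq:clusters} and Proposition~\ref{prop:sphere-lower} with $a=3/2$ give
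\[
-\log c_T\le C\sqrt{M'}\le C\sqrt{MT^3}\le CX.\qedhere
\]
\end{proof}

\section{The long-time law of a fixed array}\label{sec:law}

In this section $Z$ is fixed, $p=p(Z)$, $\gamma=\gamma(Z)$ and $\lambda(\omega)=\lambda_{\min}G(\omega)$. Implied constants may depend on $Z$.

We first check that $\gamma$ is well defined. On $\mathcal L_p(Z)$, the seminorm $[\,\cdot\,]$ has kernel $\mathcal L_{p-1}(Z)$. By minimality of $p$, some unit vector annihilates the restriction of this kernel to $Z$, and so satisfies~\eqref{eq:gamma} with a finite constant. The least constant is attained by compactness. It is positive because $\mathcal L_p(Z)$ interpolates.

\subsection{The least eigenvalue at small frequency}
\begin{proposition}[Flat limit of the Gram matrix]\label{prop:flat}
As $\omega\to0$, $\omega^{-2p}\lambda(\omega)\to\gamma$. Moreover, there is an even polynomial $v(\omega)$ of degree at most $p$, with values in $\R^M$ and $|v(0)|=1$, such that
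\begin{equation}\label{eq:corrector}
\omega^{-2p}\ip{G(\omega)v(\omega)}{v(\omega)}\longrightarrow\gamma.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Lower bound.}
Let $u\in\mathcal L_p(Z)$. For $n\le p$, let $\psi_n$ be the homogeneous polynomial of degree $n$ determined by
\[
\int_{\Sph}A\psi_n\dd\sigma=(A(\partial)u)(0)
\qquad\text{for all homogeneous $A$ of degree $n$}.
\]
Then $\norm{\psi_p}_{L^2(\sigma)}=[u]$. Suppose $n=s+2r$ with $r,s\ge0$. The choice $A(\theta)=|\theta|^{2r}(\theta\cdot x)^s/s!$ shows that $\int\psi_n(\theta)(\theta\cdot x)^s\dd\sigma/s!$ is the homogeneous part of degree $s$ of $\Delta^ru(x)$. If $n-s$ is odd, this integral vanishes. With $\Psi_\omega=\sum_{n\le p}(i\omega)^{-n}\psi_n$, expansion of the exponential therefore gives
\[
\int_{\Sph}\Psi_\omega(\theta)e^{i\omega\theta\cdot x}\dd\sigma(\theta)
=\sum_{r\ge0}(i\omega)^{-2r}\Delta^ru(x)+O(\omega).
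\]
At $x=z_j$ all the singular terms vanish. For a unit vector $v$, Cauchy--Schwarz and~\eqref{eq:Gram} now yield
\[
\Bigl|\sum_jv_ju(z_j)\Bigr|
\le|\omega|^{-p}\bigl([u]+O(\omega)\bigr)\ip{G(\omega)v}{v}^{1/2}+O(\omega),
\]
with remainders that depend on $u$ but not on $v$.

Suppose $\omega^{-2p}\lambda(\omega)\to\gamma'<\infty$ along a sequence $\omega\to0$. Choose real unit eigenvectors for $\lambda(\omega)$ and pass to a convergent subsequence. The limit vector satisfies~\eqref{eq:gamma} with constant $\gamma'$. Hence $\liminf\omega^{-2p}\lambda(\omega)\ge\gamma$.

\emph{Upper bound.}
Let $v^{(0)}$ be a unit vector satisfying~\eqref{eq:gamma} with the least constant. On $\mathcal L_p(Z)$, the functional $u\mapsto\sum_jv_j^{(0)}u(z_j)$ depends only on $\psi_p$, with norm at most $\sqrt\gamma$. By Riesz representation it equals $A(\partial)u$, where $A$ is homogeneous of degree $p$ and $\norm A_{L^2(\sigma)}^2\le\gamma$.

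The difference of these two functionals on $\Pi_p$ vanishes on $\mathcal L_p(Z)$. It is thus a linear combination of the constraints defining that space. So there are $v^{(r)}\in\R^M$ with
\begin{equation}\label{eq:multipliers}
\sum_{0\le r\le p/2}\sum_jv_j^{(r)}\Delta^ru(z_j)=A(\partial)u
\qquad(u\in\Pi_p).
\end{equation}
Put $v(\omega)=\sum_r(i\omega)^{2r}v^{(r)}$. For $u(x)=(\theta\cdot x)^n/n!$ with $\theta\in\Sph$ and $n\le p$, the left side of~\eqref{eq:multipliers} is the coefficient of $(i\omega)^n$ in $\sum_jv_j(\omega)e^{i\omega\theta\cdot z_j}$. Consequently,
\[
\sum_jv_j(\omega)e^{i\omega\theta\cdot z_j}=(i\omega)^pA(\theta)+O(\omega^{p+1})
\]
uniformly in $\theta$. By~\eqref{eq:Gram}, the upper limit in~\eqref{eq:corrector} is at most $\gamma$. Since $|v(\omega)|\to1$, the lower bound completes the proof of both limits.
\end{proof}

\subsection{From small frequency to long time}
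\begin{proof}[Proof of Theorem~\ref{thm:law}\textup{(i)}]
\emph{Upper bound.}
Let $F\in C_c^\infty(0,1)$ have mean zero and norm one. Use the control $f(t)=\sum_rv^{(r)}\partial_t^{2r}(F(t/T))$, for which $\widehat f(\omega)=Tv(\omega)\widehat F(T\omega)$. Then
\[
T^{2p}c_T\le
\frac{\int T^{2p}\ip{G(\xi/T)v(\xi/T)}{v(\xi/T)}|\widehat F(\xi)|^2\dd\xi}
{\int|v(\xi/T)|^2|\widehat F(\xi)|^2\dd\xi}.
\]
By~\eqref{eq:corrector}, $\deg v\le p$ and $G\le MI$, we have $\ip{G(\omega)v(\omega)}{v(\omega)}=O(\omega^{2p})$ on all of $\R$. By dominated convergence the quotient tends to $\gamma\|F^{(p)}\|^2$. Smooth compactly supported functions of mean zero are dense in the mean-zero subspace of $H^p_0(0,1)$. Hence $\limsup T^{2p}c_T\le\gamma\Lambda_p$.

\emph{Lower bound.}
Let $\beta=\liminf T^{2p}c_T<\infty$. Rescaling almost minimizing controls, we find $T_n\to\infty$ and $F_n\in L^2(0,1)^M$, of mean zero and norm one, such that
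\[
\frac1{2\pi}\int_\R T_n^{2p}\lambda(\xi/T_n)|\widehat F_n(\xi)|^2\dd\xi\le\beta+o(1).
\]
Proposition~\ref{prop:flat},~\eqref{eq:high} and positivity give $\lambda(\omega)\ge\eta\min\{\omega^{2p},1\}$ for some $\eta>0$. Therefore
\[
\limsup_{n\to\infty}\int_{|\xi|>L}|\widehat F_n|^2\dd\xi=O(L^{-2p}).
\]
Pass to a weak limit $F$. Then $\widehat F_n\to\widehat F$ pointwise and boundedly, so $\int F=0$ and, by the last estimate, $\norm F=1$. Fatou's lemma gives $\frac\gamma{2\pi}\int\xi^{2p}|\widehat F|^2\le\beta$. The components of $F$ thus lie in $H^p(\R)$ and are supported in $[0,1]$, so they belong to $H^p_0(0,1)$. It follows that $\beta\ge\gamma\Lambda_p$.
\end{proof}

\begin{remark}
Wirtinger's inequality gives $\Lambda_1=4\pi^2$. For two sources at distance $d$, $\lambda(\omega)=1-|\sinc(\omega d)|$, so $\gamma=d^2/6$. In physical units, $c_T\sim\frac{2\pi^2}3(d/(cT))^2$. The constant in the dipole bound~\cite[Proposition~7.2]{AS} is therefore optimal.
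\end{remark}

\section{Geometry and the long-time rate}\label{sec:geometry}

\subsection{The possible exponents}
\begin{proof}[Proof of Theorem~\ref{thm:law}\textup{(ii)}]
After rescaling $Z$, Proposition~\ref{prop:ball} with $n=p_M$ gives $c_T=O(T^{-2p_M})$. Hence $p(Z)\ge p_M$ by~\eqref{eq:law}.

Let $p_M\le n\le M-1$. Point evaluations span the dual of $\mathcal H_n$, whose dimension is $(n+1)^2\ge M$. By~\eqref{eq:degrees}, the evaluations at $n+1$ collinear points are independent on $\mathcal H_n$. Complete them to $M$ independent evaluations. The resulting array has $n\le\mu(Z)$ and $h(Z)\le n$, so $p(Z)=n$. For $n=p_M$, this also shows that some $M\times M$ minor of the evaluation matrix is a nonzero polynomial in the positions. Outside its zero set, $p(Z)=p_M$.

A collinear array has $\mu(Z)=M-1$, and so $p(Z)=M-1$. Conversely, if $p(Z)=M-1$, then some $v\ne0$ annihilates $\mathcal H_{M-2}|_Z$. Since $\mathcal H_{M-2}$ interpolates on any $M-1$ points, no $v_j$ vanishes.

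Suppose $Z$ is not collinear. Let $z_1,z_2,z_3$ be consecutive vertices of a two-dimensional face of its convex hull, and project orthogonally along $z_3-z_1$. The image of $Z$ has at most $M-1$ points. The line through $z_2$ in this direction meets the hull only at $z_2$. A Lagrange polynomial in the complex coordinate of the image therefore gives an element of $\mathcal H_{M-2}$ equal to one at $z_2$ and to zero on the rest of $Z$. Thus $v_2=0$, a contradiction.
\end{proof}

\subsection{A cubic grid and a hyperboloid}
\begin{proof}[Proof of Theorem~\ref{thm:law}\textup{(iii)}]
\emph{The grid.}
Tensor-product interpolation gives $\mu(Z)\le3(n-1)$, and part (ii) gives $p(Z)\ge n^{3/2}-1$. It remains to bound $N=h(Z)$. Let $(v_x)_{x\in Z}$ be a unit vector annihilating $\mathcal H_{N-1}|_Z$. For $\alpha\in[0,2\pi]^2$ define
\[
W_\alpha(y)=\sum_{x\in Z}v_xe^{i(\alpha_1x_1+\alpha_2x_2)}y^{x_3}.
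\]
This polynomial has degree less than $n$. The squared norm of its coefficient vector is at most $n^2$, and its mean over $\alpha$ is one.

Fix $n$ distinct vectors $b\in2\pi\mathbb Z^2$ with $|b|\le C\sqrt n$, and put $t_b=|\alpha+b|$. For $b\ne b'$, the function $t_b^2-t_{b'}^2$ is affine in $\alpha$, with a partial derivative of modulus at least $4\pi$. The proportion of $\alpha$ for which one of these differences has modulus less than $n^{-4}$ is thus at most $1/(2n^2)$. Such $\alpha$ contribute at most $1/2$ to the mean above. We can therefore choose $\alpha$ so that
\[
\max_{|y|=1}|W_\alpha(y)|\ge\tfrac12,\qquad
|e^{t_b}-e^{t_{b'}}|\ge C^{-1}n^{-5}\quad(b\ne b'),\qquad
1\le e^{t_b}\le e^{C\sqrt n}.
\]

The vector $\zeta=(i(\alpha+b),t_b)\in\C^3$ satisfies $\zeta\cdot\zeta=0$, so every power $(\zeta\cdot x)^s$ is harmonic. On $Z$ we have $|\zeta\cdot x|\le B:=Cn^{3/2}$. Hence
\[
|W_\alpha(e^{t_b})|=\Bigl|\sum_xv_xe^{\zeta\cdot x}\Bigr|
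\le n^{3/2}\sum_{s\ge N}\frac{B^s}{s!}\le n^{3/2}2^{-N}e^{2B}.
\]
On $|y|=1$, the Lagrange polynomials of the $n$ nodes $e^{t_b}$ are bounded by $(Cn^5e^{C\sqrt n})^n$. Interpolating $W_\alpha$ at these nodes gives $\frac12\le2^{-N}e^{Cn^{3/2}}$. Thus $p(Z)\le N\le Cn^{3/2}$.

\emph{The hyperboloid.}
Write $s=x_1^2+x_2^2$, $\Phi=s-2x_3^2-1$ and $S=\{\Phi=0\}$. Choose $u_0\in\Pi_4$ with $\Delta u_0=\Phi$. Since $\Phi$ is harmonic, the space $V=\mathcal H_4+\R u_0$ lies in $\mathcal L_4(Z)$ for every array $Z\subset S$.

We claim that $u_0|_S\notin\mathcal H_4|_S$. The polynomial $\Phi$ is irreducible and changes sign, so it divides every polynomial vanishing on $S$. If the claim failed, there would thus be $D\in\Pi_2$ with $\Delta(\Phi D)=\Phi$. Averaging over rotations about the $x_3$-axis and the reflection $x_3\mapsto-x_3$, we may take $D=\alpha s+\beta x_3^2+\text{const}$. Then
\[
\Delta(\Phi D)=(12\alpha+2\beta)s-(8\alpha+20\beta)x_3^2-(4\alpha+2\beta).
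\]
The first and last coefficients force $\alpha=0$ and $\beta=1/2$. The coefficient of $x_3^2$ is then $-10$ instead of $-2$, which proves the claim.

Choose $Z\subset S$ with $\dim(V|_S)$ points on which $V$ interpolates. The smaller space $\mathcal H_4|_S$ cannot interpolate there, so $p(Z)\le4<h(Z)$.
\end{proof}

\subsection{The leading coefficient and regular polyhedra}
\begin{proof}[Proof of Theorem~\ref{thm:law}\textup{(iv)}]
Here $p=p_M$. By Section~\ref{sec:law}, the limit in~\eqref{eq:coefficient} equals $\Lambda_p\lim_{\omega\to0}\omega^{-2p}\lambda_{\min}G(\omega)$; both limits are zero if $p(Z)>p$.

\emph{The bound.}
The terms with $\ell<p$ in~\eqref{eq:modes} vanish on a subspace of dimension at least $M-p^2$. The remaining terms define a nonnegative form with trace $\sum_jK_p(\omega|z_j|)$. Hence
\begin{equation}\label{eq:trace}
(M-p^2)\lambda_{\min}G(\omega)\le\sum_jK_p(\omega|z_j|).
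\end{equation}
Since $K_p(x)\sim(2p+1)x^{2p}/((2p+1)!!)^2$ as $x\to0$, inequality~\eqref{eq:coefficient} follows.

\emph{Equality.}
The five arrays have $M=2,3,4,6,12$ and $p=1,1,1,2,3$. Each has exactly $p$ nonzero distances. Each is also a spherical $(2p-1)$-design~\cite{DGS}: its average agrees with the $\sigma$-average on $\Pi_{2p-1}$. Consider the nonnegative definite matrices
\[
E_\ell=\frac{2\ell+1}M\bigl(P_\ell(z_i\cdot z_j)\bigr)_{i,j},
\qquad\text{so that}\qquad G(\omega)=M\sum_\ell\jj_\ell(\omega)^2E_\ell.
\]
The design property gives $E_\ell E_{\ell'}=\delta_{\ell\ell'}E_\ell$ for $\ell+\ell'<2p$. Thus $E_0,\ldots,E_{p-1}$ and $E_*=I-\sum_{\ell<p}E_\ell$ are mutually orthogonal nonzero projections, and $E_*$ has rank $M-p^2$. They span the $(p+1)$-dimensional space of matrices whose entries depend only on $|z_i-z_j|$.

This space contains $E_p$, and $E_pE_\ell=0$ for $\ell<p$. Comparing traces gives $E_p=\frac{2p+1}{M-p^2}E_*$. For small $\omega$ it follows that
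\[
\lambda_{\min}G(\omega)\ge\frac{M(2p+1)}{M-p^2}\,\jj_p(\omega)^2,
\]
which matches~\eqref{eq:trace} to leading order.
\end{proof}

\begin{remark}\label{rem:AS}
Fix $\tau$ and let $M\to\infty$. By~\eqref{eq:trace} and $|\jj_n(x)|\le|x|^n/(2n+1)!!$, the right side of~\eqref{eq:AS-bound} is at most $\exp(-(1+o(1))\sqrt M\log M)$ for every array in the ball. For Fekete arrays the true value of $c_T$ is $\exp(-(2+o(1))\sqrt M\log(1+\tau/2))$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For sources confined to a ball and a fixed emission time, the best achievable cost grows exponentially in $\sqrt M$. On a sphere the exponential rate is known exactly for every duration, and Fekete arrays attain it. For a small fixed $\tau$ and large $M$, separated spherical clusters filling the ball are exponentially better than any array on its boundary. For a fixed array, the long-time cost is determined by interpolation in the spaces $\mathcal L_n(Z)$.

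We have not determined the exact exponential rate in the ball at fixed $\tau$, nor whether the logarithmic factor in~\eqref{eq:ball-long} can be removed uniformly in $M$.

\end{document}
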